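# The Price of Myopia in Peak-Minimizing Online EV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study an aggregator that must charge Electric Vehicles (EVs) before their deadlines while keeping its peak consumption low. The billing period has $T$ slots, and at least a fraction $p$ of the demand is reserved $L$ slots ahead. The known optimal online algorithm consults the entire arrival history and has a competitive ratio of at most $e$. In contrast, the natural myopic algorithm has an unbounded ratio. We ask how well *any* myopic algorithm can perform, i.e., any deterministic rule that sees only the time, the remaining demand for each deadline, and the pending reservations. We give an exact answer as $T\to\infty$ when reservations are weak, meaning that either $L=o(T)$ with $p$ bounded away from 1, or $p\to0$. In this regime, the guarantees achievable by myopic algorithms are exactly those of deterministic online bidding, and the guarantees achievable with memory are exactly those of randomized online bidding. In particular, the optimal myopic ratio tends to 4, which is attained by rounding the myopic rate up to a power of two. When all reservations are known at the start and $0<p<1$, we show that the optimal myopic ratio is asymptotically between $2-p$ and $2-p+(1-p)^3/p$.**

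## I. Introduction

An aggregator that serves many EVs can lower its peak consumption by shifting their charging in time. It must do so without knowing which EVs will arrive later. A common approach is to plan again in every slot, using only the work that remains to be done. Such a *myopic* controller is attractive because the remaining work and the pending reservations are all that the known jobs impose on the future schedule.

Zhao, Lin and Chen [1] studied this problem under a model in which part of the demand is reserved in advance. They showed that the myopic algorithm that follows the optimal plan for the remaining work has an unbounded competitive ratio (CR), unless all of the demand is reserved. They then gave an optimal online algorithm, called EPS, which multiplies the offline peak of all jobs revealed so far by a constant. Without reservations, the problem is that of minimizing the maximum speed of a processor [2], and the optimal CR is $e$ [3] (see also [4][5]). Richer forecasts are treated in [6]. The optimal algorithms in these works take into account jobs that were completed long ago. Thus, the results of [1] leave a basic question open. Does the myopic algorithm fail because it follows a poor rule, or because it forgets the past?

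Earlier work addresses this question only for particular families of rules. Parametric policies for the problem without reservations were analyzed in [7]. For the energy objective with exponent $\alpha$, the qOA algorithms of [8] multiply the myopic rate by a constant, and the best CR in that family is $4^\alpha$ up to a polynomial factor. Hence, we claim no novelty for the constant 4 as an upper bound. However, these results do not exclude a nonlinear or time-varying myopic rule that matches EPS. We are not aware of any earlier lower bound that separates all myopic algorithms from algorithms with memory.

In this work, we determine the cost of forgetting through *online bidding*. In that game, a player raises its bid until it reaches an unknown target, and pays for all of its bids. The optimal ratios are 4 for deterministic players and $e$ for randomized players [9]. Deriving algorithms from bidding strategies is a standard technique [9][10], and so is averaging a randomized strategy to obtain a fractional solution [9]. Our main contribution is the converse: under weak reservations and as $T\to\infty$, every charging algorithm yields a randomized bidding strategy, and every myopic charging algorithm yields a *deterministic* one. The correspondence holds for any guarantee that bounds the online peak at finitely many values of the offline peak. In this sense, memory is worth in EV charging exactly what randomization is worth in bidding.

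We then examine two possible remedies. The first is to let the algorithm remember the peak that it has already paid for, and use that capacity freely. Without reservations, the ratio remains 4 for such algorithms if they never fall below the myopic rate. The second is to collect all reservations before the billing period starts. For this case, we determine the limiting myopic CR up to an error of $(1-p)^3/p$. As $p\to1$, its excess over 1 is asymptotically at least twice that of EPS. We do not determine its exact value for a fixed $0<p<1$.

Section II describes the model. Section III reviews online bidding and repairs the myopic algorithm. Section IV establishes the correspondence with bidding, and Section V studies the two remedies. The longer proofs are collected in Section VI.

## II. System Model

We adopt the model of [1]. The billing period consists of slots $1,\dots,T$. Each job has an arrival slot, a deadline and a demand, and it can be served at any rate from its arrival slot through its deadline. A *reserved* job becomes known at least $L$ slots before it arrives, possibly before slot 1. A *walk-in* job becomes known when it arrives.

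For a job sequence $J$, let $D(i,d)$ be the demand that arrives in slot $i$ or later and has deadline at most $d$. Let $R(i,d)$ be its reserved part. Both are zero when $i>d$. Write $D_{t,d}=D(t,d)-D(t+1,d)$, and define $R_{t,d}$ in the same way. We consider only sequences that satisfy the reservation constraint of [1], i.e.,
$$R_{t,d}\ge p\,D_{t,d}\quad\text{for all } t\le d. \tag{1}$$
Equivalently, the walk-in part of $D_{t,d}$ is at most $CR_{t,d}$, where $C=(1-p)/p$. If $p=0$, there is no constraint and we set $C=\infty$. The optimal offline peak is [2]
$$\mathrm{OPT}(J)=\max_{i\le d}\frac{D(i,d)}{d-i+1}. \tag{2}$$

In slot $t$, an algorithm draws energy $E_t$ and spends it in earliest-deadline order. Its peak is $\max_tE_t$. All deadlines are met if and only if $\sum_{t=i}^dE_t\ge D(i,d)$ for all $i\le d$ [1, Lemma 6]. In particular, an average of feasible service profiles is feasible.

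Let the *backlog* $B_t(d)$ be the unfinished demand with deadline at most $d$ just after the arrivals of slot $t$. Let the *leftover* $Y_t(d)$ be what remains of it at the end of the slot. Then $Y_0(d)=0$, and
$$B_t(d)=Y_{t-1}(d)+D_{t,d},\qquad Y_t(d)=(B_t(d)-E_t)^+ . \tag{3}$$
The *book* at slot $t$ lists the known reserved demand for each future arrival slot and each deadline. The *state* at slot $t$ consists of $B_t(\cdot)$ and the book.

All algorithms in this paper are deterministic. We call an algorithm *myopic* if $E_t=g_t(\text{state})$ for some functions $g_t\ge0$. These functions may depend on $p$, $L$ and $T$, and they need not be monotone, continuous or efficiently computable. The class contains the myopic algorithm of [1], as well as any receding-horizon controller that combines the state with a fixed forecast. Note that the state is aggregated by deadline. If it contained the records of individual jobs, an algorithm could retain its history by leaving a tiny part of each job unfinished.

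The CR of a feasible algorithm is the smallest $r$ such that its peak is at most $r\,\mathrm{OPT}(J)$ for every $J$. Let $\eta^*$ be the optimal CR over all online algorithms, which is attained by EPS [1]. Let $\mu^*$ be the infimum of the CR over myopic algorithms. Both depend on $(p,L,T)$.

When $T\to\infty$, we allow $p$ and $L$ to vary with $T$. We say that reservations are *weak* if one of the following conditions holds:

- **(W1)** $L=o(T)$, and $p$ is bounded away from 1.
- **(W2)** $p\to0$, with no restriction on $L$.

Condition (W1) includes every fixed $L$ and $p<1$, which is the setting in which [1] states that its myopic algorithm has an unbounded CR.

## III. Motivation for Better Myopic Algorithms

In this section, we show that a small change makes the myopic algorithm competitive. The analysis also explains why bidding is relevant.

### A. Review of Online Bidding

Fix values $0<u_1<\dots<u_n$, one of which is an unknown target. A *bid set* $\sigma$ is a list of indices $0=i_0<i_1<\dots<i_N=n$. The player bids $u_{i_1},u_{i_2},\dots$ until a bid is at least the target. Its cost for the target $u_i$ is
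$$c_\sigma(i)=u_{i_1}+\dots+u_{i_l},\quad\text{where } i_{l-1}<i\le i_l .$$
We will use the following facts [9, Theorem 4], in which $u_i=i$. For every $r<4$, there is an $n$ such that no bid set has $c_\sigma(i)\le ri$ for all $i$. For every $r<e$, there is an $n$ such that no random bid set has $\mathbb E[c_\sigma(i)]\le ri$ for all $i$.

### B. A Rounded Myopic Algorithm

Define the *myopic rate*
$$V_t=\max_{d\ge t}\frac{B_t(d)}{d-t+1}. \tag{4}$$
Since $V_t\ge B_t(t)$, every algorithm with $E_t\ge V_t$ is feasible. Without reservations, the myopic algorithm of [1] draws exactly $V_t$. We instead round this rate up.

> **Input:** A closed set of levels $\mathcal G\subseteq[0,\infty)$ containing 0, and the backlog at slot $t$.
> 1. Compute $V_t$ from (4).
> 2. Let $E_t$ be the smallest level in $\mathcal G$ that is at least $V_t$. If there is none, let $E_t=V_t$.
>
> **Algorithm 1:** Rounded myopic algorithm

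**Lemma 1.** *Let $G<G'$ be consecutive levels in $\mathcal G$. If $\mathrm{OPT}(J)\le G'-G$, then the peak of Algorithm 1 is at most $G'$.*

*Proof:* Fix $t\le d$. Let $s-1$ be the last index in $\{0,\dots,t-1\}$ such that $Y_{s-1}(d)\le G(d-s+1)$. For $s\le i<t$, the leftover is positive. Since $E_i\ge V_i$, we have
$$G(d-i)<Y_i(d)=B_i(d)-E_i\le E_i(d-i).$$
Hence $E_i>G$, and so $E_i\ge G'$. By (2) and (3),
$$B_t(d)\le G(d-s+1)+(G'-G)(d-s+1)-G'(t-s)=G'(d-t+1).$$
Thus $V_t\le G'$, which gives $E_t\le G'$. ■

Lemma 1 says that the gaps between the levels act as bids, while the levels are the accumulated costs. In particular, let $\mathcal G=\{0\}\cup\{2^k:k\in\mathbb Z\}$. If $2^{k-2}<\mathrm{OPT}(J)\le2^{k-1}$, then the peak is at most $2^k$. Therefore,
$$\mu^*\le4\quad\text{for all }(p,L,T). \tag{5}$$

## IV. Optimal Myopic Online EV Charging

In this section, we show that no myopic algorithm can improve on rounding when reservations are weak. We compare algorithms by a criterion that is finer than the CR.

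A *guarantee* $(u,\psi)$ consists of values $0<u_1<\dots<u_n$ and caps $0<\psi_1\le\dots\le\psi_n$. An algorithm *meets* it if, for each $i$ and each $J$ with $\mathrm{OPT}(J)\le u_i$, it completes all jobs on time with a peak of at most $\psi_i$. An algorithm with CR $r$ meets the guarantee $\psi_i=ru_i$.

Throughout this section, the guarantee is fixed. In the lower bounds, reservations are weak, $T$ is large, and all jobs have deadline $T$. We then write $B_t$ for $B_t(T)$.

To treat (W1) and (W2) together, we define a background size $\epsilon=o(1)$ and a delay $\Lambda=o(T)$.

- Under (W1), let $\epsilon=0$ and $\Lambda=L+1$.
- Under (W2), let $\epsilon=\sqrt p$. Every sequence that we construct contains a reserved *background* job of size $\epsilon$ in each slot, booked at time $1-L$. Each slot can then accept a walk-in of size up to $A=(1-p)/\sqrt p$, and $A\to\infty$. Let $\Lambda=1+\lfloor2u_nT/A\rfloor$.

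In either case, we can *inject* any demand of at most $u_nT$ so that it becomes known and arrives within $\Lambda$ given consecutive slots. Under (W1), we book one job in the first of these slots and let it arrive in the last. Under (W2), we spread walk-ins evenly over them. Injections in disjoint ranges of slots respect (1).

### A. Lower Bound for Myopic Algorithms

Suppose that myopic algorithms meet $(u,\psi)$ for infinitely many $T$. All limits below are taken along these horizons. We may replace $g_t$ by $\min\{g_t,\psi_n\}$, since this changes nothing on sequences with $\mathrm{OPT}\le u_n$. Let $g_t(B)$ denote the draw when the backlog is $B$ and the book contains only the background.

The intuition is that a large backlog has two explanations. It may come from a long, heavy stream of jobs, or from a lighter stream followed by one sudden batch. A myopic algorithm cannot distinguish the two. It must therefore obey the cap of the lighter stream, and the backlog of the heavy stream keeps growing.

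We call a sequence *$u$-paced at $\tau$* if only background jobs arrive after slot $\tau$, and the demand arriving in $[s,\tau]$ is at most $u(\tau-s+1)$ for every $s\le\tau$. For $u\ge\epsilon$, such a sequence has $\mathrm{OPT}\le u$ and remains $u$-paced at all later slots. The next lemma describes the backlogs that a sudden batch can explain.

**Lemma 2.** *There is a $\kappa=o(T)$ such that the following holds for all large $T$. Let $J'$ be $u_k$-paced at $\tau$, and let $B'_t$ be its backlog at a slot $t\ge\tau+\Lambda$. Then $g_t(B)\le\psi_k$ whenever*
$$\kappa\le B-B'_t\le u_k(T-t+1)-\kappa . \tag{6}$$

*Proof:* See Section VI-A. ■

Next, we measure how much work a paced sequence can leave behind. For $\xi\in(0,1]$, let $\tau(\xi)=T-\lceil\xi T\rceil$. Let $Z_i(\xi,T)$ be the supremum of the leftover after slot $\tau(\xi)$, over all sequences that are $u_i$-paced at $\tau(\xi)$. Define
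$$z_i(\xi)=\liminf_{T\to\infty}\frac{Z_i(\xi,T)}{\xi T},\qquad h_i=\liminf_{\xi\to0}z_i(\xi).$$
The algorithm must clear this leftover in $\lceil\xi T\rceil$ slots with draws of at most $\psi_i$. Hence, both quantities lie in $[0,\psi_i]$.

**Lemma 3.** *Let $K=2u_n+2\psi_n$. For $k\le i$, $\xi\in(0,1]$ and $\delta\in(0,1)$,*
$$(1-\delta)\,z_i((1-\delta)\xi)\ge\min\{z_i(\xi)+(u_i-\psi_k)\delta,\ \ z_k(\xi)+u_k-K\delta\}. \tag{7}$$

*Proof:* See Section VI-B. ■

We can now extract a bid set from the numbers $h_i$.

**Lemma 4.** *If myopic algorithms meet $(u,\psi)$ for infinitely many $T$ under weak reservations, then some bid set satisfies $c_\sigma(i)\le\psi_i$ for all $i$.*

*Proof:* We first show that, for $k\le i$,
$$h_i<h_k+u_k\quad\Longrightarrow\quad h_i+u_i\le\psi_k. \tag{8}$$
If (8) fails, choose $\gamma>0$ with $h_k+u_k\ge h_i+3\gamma$ and $h_i+u_i\ge\psi_k+2\gamma$. Choose $\xi_0$ such that $z_i\ge h_i-\gamma$ and $z_k\ge h_k-\gamma$ on $(0,\xi_0]$. Let $\delta=\min\{\gamma/K,1/2\}$.

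For $\xi\le\xi_0$, the second term in (7) is at least $h_i+\gamma$. The first term, divided by $1-\delta$, equals
$$z_i(\xi)+\frac{\delta}{1-\delta}\big(z_i(\xi)+u_i-\psi_k\big)\ge z_i(\xi)+\delta\gamma .$$
Thus, $z_i((1-\delta)\xi)\ge\min\{z_i(\xi)+\delta\gamma,\ h_i+\gamma\}$. Applying this inequality $\lceil2/\delta\rceil$ times gives $z_i(\xi)\ge h_i+\gamma$ for all $\xi\le(1-\delta)^{\lceil2/\delta\rceil}\xi_0$. This contradicts the definition of $h_i$, and (8) follows.

Now let $\Gamma_0=0$ and $\Gamma_i=h_i+u_i$. For $i\ge1$, let $j(i)$ be the largest $j<i$ with $\Gamma_j\le h_i$. Then $h_i<\Gamma_{j(i)+1}$, either by maximality or because $j(i)+1=i$. By (8),
$$\Gamma_{j(i)}+u_i\le\Gamma_i\le\psi_{j(i)+1}. \tag{9}$$
Starting from $n$, apply the map $j$ until it reaches 0. In increasing order, the visited indices form a bid set $0=i_0<\dots<i_N=n$. By (9) and induction on $l$,
$$u_{i_1}+\dots+u_{i_l}\le\Gamma_{i_l}\le\psi_{i_{l-1}+1}.$$
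Since the caps are nondecreasing, $c_\sigma(i)\le\psi_i$ for all $i$. ■

### B. Lower Bound for Algorithms with Memory

With memory, the two explanations of a backlog can be told apart. We then obtain a weaker conclusion.

**Lemma 5.** *If online algorithms meet $(u,\psi)$ for infinitely many $T$ under weak reservations, then some random bid set satisfies $\mathbb E[c_\sigma(i)]\le\psi_i$ for all $i$.*

*Proof:* See Section VI-C. ■

In the proof, the time axis plays the role of a probability space. Given a distribution on the targets, we construct a sequence whose revealed offline peak is at most $u_i$ during a corresponding fraction of the billing period. Its total demand, divided by $T$, tends to the optimal expected cost of bidding against that distribution.

### C. Optimal Algorithms

Algorithm 1 and its averages match both lower bounds.

**Theorem 6.** *Fix a guarantee $(u,\psi)$, and assume that reservations are weak.*

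1) *Myopic algorithms can meet it for infinitely many $T$ if and only if some bid set has $c_\sigma(i)\le\psi_i$ for all $i$.*
2) *Online algorithms can meet it for infinitely many $T$ if and only if some random bid set has $\mathbb E[c_\sigma(i)]\le\psi_i$ for all $i$.*

*In both cases, the bidding condition is sufficient for every $(p,L,T)$.*

*Proof:* Necessity is given by Lemmas 4 and 5. Given a bid set $\sigma$, run Algorithm 1 with the levels $0,\ u_{i_1},\ u_{i_1}+u_{i_2},\dots$. By Lemma 1, its peak is at most $c_\sigma(i)$ whenever $\mathrm{OPT}(J)\le u_i$.

Given a random bid set, simulate this algorithm separately for each $\sigma$, and draw the weighted average of the simulated draws. The resulting profile is feasible. Its peak is at most $\mathbb E[c_\sigma(i)]$ whenever $\mathrm{OPT}(J)\le u_i$. ■

**Corollary 7.** *Under weak reservations, $\mu^*\to4$ and $\eta^*\to e$ as $T\to\infty$.*

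*Proof:* The upper bounds are (5) and $\eta^*\le e$ [1][3]. For the lower bounds, apply Theorem 6 with $u_i=i$ and $\psi_i=ri$, and use the facts in Section III-A. ■

**Remark 1.** *The value of memory depends on the criterion. Suppose that the aggregator assigns probabilities $\pi_i$ to the values $u_i$, and seeks the guarantee that minimizes $\sum_i\pi_i\psi_i$. A linear function of a random bid set is minimized by a single bid set. Hence, in the regime of Theorem 6, a myopic algorithm is optimal for this criterion.*

## V. Discussion of Two Remedies

In this section, we study whether the gap can be closed by slightly more memory, or by reservations that are not weak.

### A. Impact of Remembering the Peak

Under peak-based pricing, any draw below the past peak is free. We call an algorithm *peak-aware* if there are functions $g_t$ such that
$$V_t\le g_t(\text{state})\le E_t\le\max\{g_t(\text{state}),E_1,\dots,E_{t-1}\}. \tag{10}$$
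Such an algorithm may use its entire history when it spends the free capacity. Only a new peak must be determined by the state. Algorithm 1 is peak-aware, so the following bound is tight.

**Theorem 8.** *Let $p=0$ and $r<4$. For all large $T$, no peak-aware algorithm has a CR of at most $r$.*

*Proof:* See Section VI-D. ■

Theorem 8 does not cover arbitrary functions of the past peak. Some restriction is needed for the question to be meaningful, because the digits of a real-valued peak can serve as memory.

### B. Impact of Day-Ahead Reservations

We now fix $0<p<1$. We start with a lower bound that holds however early the reservations are made. Let $H_m=\sum_{j=1}^m1/j$.

**Theorem 9.** *For $0<p<1$ and all $L$ and $T$,*
$$\mu^*\ge2-p-\frac{2(1-p)}{1+H_{T-1}}.$$

*Proof:* Consider a myopic algorithm with CR $r\ge1$. In each slot, let a reserved job of size $p$ and a walk-in of size $1-p$ arrive. All deadlines are $T$, and all reservations are made at time $1-L$. This sequence has $\mathrm{OPT}=1$.

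At slot $t$, let $x=T-t+1$ and $w_t=(B_t+p(x-1))/x$. Since $B_t\ge1$, we have $w_t\ge p$. The same state arises from another sequence, which consists of one reserved job of size $B_t$ in slot $t$ and the later reserved jobs of size $p$. The offline peak of that sequence is $w_t$. Hence, $E_t\le r\min\{1,w_t\}$. For $t<T$, (3) then gives
$$w_{t+1}\ge w_t+\frac{w_t+1-p-r\min\{1,w_t\}}{x-1}\ge w_t+\frac{2-p-r}{x-1},$$
where the last step holds because the first numerator is smallest at $w_t=1$.

Feasibility requires $w_T\le E_T\le r$. Therefore, $r\ge p+(2-p-r)H_{T-1}$, which is the stated bound. ■

Next, assume that $L\ge T-1$, so that every reservation is known in slot 1. Define
$$f_t=\max_{t<i\le d}\frac{R(i,d)}{d-i+1},\qquad U_t=\max_{d\ge t}\frac{B_t(d)+R(t+1,d)}{d-t+1},$$
$$M_t=\max\left\{\frac{f_t}{p},\ \max_{d\ge t}\frac{B_t(d)+R(t+1,d)/p}{d-t+1}\right\},$$
with $f_T=0$. Here, $f_t$ is the offline peak of the book, and $U_t$ is the rate needed if no more walk-ins arrive. The rate $M_t$ suffices even if as many walk-ins arrive as (1) permits. For $t\ge1$, all three are functions of the state. Further, $\mathrm{OPT}(J)\ge f_0\ge f_1\ge\cdots$, and since $1/p=1+C$,
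$$V_t\le U_t\le M_t\le\max\{U_t,f_t\}+Cf_t. \tag{11}$$

> **Input:** The state at slot $t$, and $\bar\mu=(1+\sqrt{1+4C})/2$.
> 1. If $U_t\le\bar\mu f_t$, let $E_t=\bar\mu f_t$ (normal mode).
> 2. Otherwise, let $E_t=M_t$ (safe mode).
>
> **Algorithm 2:** Two-mode myopic algorithm

The analysis rests on the following lemma, which applies to any algorithm.

**Lemma 10.** *Let $0<p<1$ and $L\ge T-1$.*

1) *If $E_s\ge\mathrm{OPT}(J)$ for all $s<t$, then $U_t\le\mathrm{OPT}(J)$.*
2) *If $b\ge f_{t-1}$, and either $t=1$ or $E_{t-1}\ge b\ge U_{t-1}$, then $M_t\le b+Cf_{t-1}$.*
3) *If $t>1$ and $E_{t-1}\ge M_{t-1}$, then $M_t\le M_{t-1}$.*

*Proof:* See Section VI-E. ■

**Theorem 11.** *For $0<p<1$ and $L\ge T-1$,*
$$\mu^*\le\frac{1+\sqrt{1+4C}}2\le2-p+\frac{(1-p)^3}{p},\qquad \eta^*\le\frac{1+\sqrt{1+2C}}2\le1+\frac{1-p}{2p}.$$

*Proof:* Let $\rho=\mathrm{OPT}(J)$, and note that $\bar\mu^2=\bar\mu+C$. In both modes, Algorithm 2 has $E_t\ge\max\{U_t,\bar\mu f_t\}$. Hence, it is feasible.

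We show by induction that $E_t\le\bar\mu\rho$. This is clear in the normal mode. If slots $t-1$ and $t$ are both in the safe mode, it follows from part 3 of Lemma 10. It remains to consider a slot $t$ that starts a run of the safe mode.

- If $\rho>\bar\mu f_{t-1}$, then part 2 with $b=\bar\mu f_{t-1}$ gives $M_t\le\bar\mu^2f_{t-1}<\bar\mu\rho$.
- If $\rho\le\bar\mu f_{t-1}$, then all earlier draws are at least $\rho$, and part 1 gives $U_t\le\rho$. The safe mode implies $f_t<\rho/\bar\mu$. By (11), $M_t\le\rho+C\rho/\bar\mu=\bar\mu\rho$.

Thus $\mu^*\le\bar\mu$. With $q=1-p$, we have $(\bar\mu-1)+(\bar\mu-1)^2=C=q+q^2+q^3/p$. It follows that $q\le\bar\mu-1\le q+q^3/p$.

We now bound $\eta^*$. We may assume that $f_0>0$, since otherwise (1) leaves no demand. For $b\ge f_0$, consider the algorithm that draws $b$ until the first slot with $U_t>b$, and draws $b+Cf_0$ from that slot on. By parts 2 and 3 of Lemma 10, it is feasible. By part 1, it never switches if $b\ge\rho$.

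Let $\bar\eta=(1+\sqrt{1+2C})/2$, so that $\bar\eta=1+C/(2\bar\eta)\le1+C/2$. Average these algorithms over $b$ uniform in $[f_0,\,f_0+Cf_0/\bar\eta]$. Each averaged draw is at most
$$\mathbb E[b]+Cf_0\Pr[b<\rho]\le\bar\eta f_0+\bar\eta(\rho-f_0)=\bar\eta\rho .$$
Hence $\eta^*\le\bar\eta$. ■

### C. An Example

Table I evaluates Theorems 9 and 11 for day-ahead reservations. It includes $T=144$, which is the horizon used in [1]. Already at this horizon, every myopic algorithm is strictly worse than EPS for the listed values of $p$. For long horizons and $p=0.9$, the CR of Algorithm 2 is within 0.001 of the best myopic CR.

**Table I.** Bounds for $L\ge T-1$. Upper bounds are rounded up, and lower bounds are rounded down.

| $p$ | Upper bound on $\eta^*$ (all $T$) | Lower bound on $\mu^*$ ($T=144$) | Lower bound on $\mu^*$ ($T\to\infty$) | Upper bound on $\mu^*$ (all $T$) |
|---|---|---|---|---|
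| 0.6 | 1.264 | 1.277 | 1.4 | 1.458 |
| 0.7 | 1.182 | 1.208 | 1.3 | 1.324 |
| 0.8 | 1.113 | 1.138 | 1.2 | 1.208 |
| 0.9 | 1.053 | 1.069 | 1.1 | 1.101 |

## VI. Proof

### A. Proof of Lemma 2

*Proof:* Let $c=\Lambda\psi_n$ and $\kappa=c(1+2/C)+\epsilon T$. Since $C$ is bounded away from zero, $\kappa=o(T)$. Let $\Delta=B-B'_t$.

We will add at most $\Delta+c$ demand to $J'$, all of which becomes known and arrives in slots $t-\Lambda+1,\dots,t$, so that the backlog at slot $t$ is exactly $B$. The algorithm may react to the new jobs. However, its reaction changes the total energy served in these slots before slot $t$ by at most $c$.

Under (W1), book a job of size $\Delta-c$ at time $t-L$, to arrive in slot $t$. With this job, the backlog at slot $t$ lies in $[B-2c,B]$. A walk-in of size at most $2c$ then makes it equal to $B$. Constraint (1) holds because $\Delta-c\ge2c/C$.

Under (W2), define the *deficit* in slot $s\in[t-\Lambda+1,t]$ as $B-\epsilon(t-s)$ minus the backlog before the walk-in of that slot. Add a walk-in whose size is the smaller of the deficit and $A$. The first deficit lies in $[\Delta-c,\Delta]\subseteq[0,u_nT]$. From one slot to the next, the deficit decreases by the walk-in and increases by the energy served. Hence, it stays nonnegative.

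For large $T$, we have $A\ge2\psi_n$. A deficit above $A$ therefore decreases by at least $A/2$, and a deficit of at most $A$ stays at most $A$. Since $\Lambda A/2>u_nT$, the deficit in slot $t$ is at most $A$. The last walk-in thus makes the backlog exactly $B$. The added demand equals $\Delta$ plus the change in the energy served, which is at most $\Delta+c$ in total.

In both cases, the demand arriving after slot $\tau$ is at most $\Delta+c+\epsilon T\le u_k(T-t+1)$, by (6). Only the background arrives after slot $t$. Since $J'$ is $u_k$-paced at $\tau$, (2) shows that the new sequence has $\mathrm{OPT}\le u_k$. Its book at slot $t$ contains only the background, and its backlog is $B$. Therefore, $g_t(B)\le\psi_k$. ■

### B. Proof of Lemma 3

*Proof:* Let $\tau=\tau(\xi)$, $\tau'=\tau((1-\delta)\xi)$, and $m=\tau'-\tau=\delta\xi T+O(1)$. For large $T$, we have $m>\Lambda$.

Choose a sequence $J$ that is $u_i$-paced at $\tau$, with leftover $Y\ge Z_i(\xi,T)-1$. Choose a sequence $J'$ that is $u_k$-paced at $\tau$, with leftover $Y'\ge Z_k(\xi,T)-1$. Since $k\le i$, both are $u_i$-paced at $\tau'$. We distinguish two cases, according to whether
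$$Y-Y'+(u_n+\psi_n)m\le u_k(T-\tau')-\kappa. \tag{12}$$

If (12) fails, then the leftover of $J$ after slot $\tau'$ is at least
$$Y-\psi_nm\ge Y'+u_k(T-\tau')-(u_n+2\psi_n)m-\kappa\ge Y'+(u_k-K\delta)\xi T-o(T). \tag{13}$$

If (12) holds, obtain $J^+$ from $J$ by injecting $(u_i-\epsilon)(m-\Lambda)$ demand in slots $\tau+1,\dots,\tau+\Lambda$. Then $J^+$ is $u_i$-paced at $\tau'$. Let $B_t$ and $B'_t$ be the backlogs of $J^+$ and $J'$. The injection is unknown through slot $\tau$, and so
$$B_{\tau+\Lambda}\ge Y+(u_i-\epsilon)(m-\Lambda)-\psi_n\Lambda=Y+u_im-o(T).$$

For $\tau+\Lambda\le t\le\tau'$, the book of $J^+$ contains only the background. Further, $B_t\le Y+u_nm$ and $B'_t\ge Y'-\psi_nm$. By (12), the upper inequality in (6) holds for $B=B_t$. Hence, by Lemma 2, the draw on $J^+$ is at most $\psi_k$ in every such slot with $B_t-B'_t\ge\kappa$.

- If $B_t-B'_t\ge\kappa$ throughout this range, then the leftover of $J^+$ after slot $\tau'$ is at least $B_{\tau+\Lambda}-\psi_km$.
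- Otherwise, let $t$ be the first slot in the range at which this inequality fails. Then $B'_t\ge B_{\tau+\Lambda}-\psi_k(t-\tau-\Lambda)-\kappa$. The draws on $J'$ never exceed $\psi_k$, because $\mathrm{OPT}(J')\le u_k$. Thus, the leftover of $J'$ after slot $\tau'$ is at least $B_{\tau+\Lambda}-\psi_km-\kappa$.

Either way, some sequence that is $u_i$-paced at $\tau'$ has a leftover of at least
$$Y+(u_i-\psi_k)\delta\xi T-o(T). \tag{14}$$

Therefore, $Z_i((1-\delta)\xi,T)$ is at least the smaller of the bounds (13) and (14). Dividing by $\xi T$ and taking the lower limit gives (7). ■

### C. Proof of Lemma 5

*Proof:* Let $\pi$ be a distribution on $\{1,\dots,n\}$ with positive entries, and let $S_i=\pi_{i+1}+\dots+\pi_n$. The expected cost of a bid set is $\sum_lS_{i_{l-1}}u_{i_l}$. Its minimum over all bid sets is $\Phi_0$, where
$$\Phi_n=0,\qquad\Phi_i=\min_{j>i}\{S_iu_j+\Phi_j\}. \tag{15}$$
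Each term in this minimum is at least $\Phi_{i+1}$. Hence, $0\le\Phi_i-\Phi_{i+1}\le u_n$.

Let $T'=T-\Lambda$, $\lambda=1-\epsilon/u_1$, and $t_i=T+1-\lceil S_iT'\rceil$. For $i=0,\dots,n-1$, inject a batch of size $\lambda T'(\Phi_i-\Phi_{i+1})$ in the $\Lambda$ slots ending at $t_i$. These ranges are disjoint for large $T$.

Consider the sequence that contains only the background and the batches $0,\dots,j-1$. Delaying all of batch $i$ to slot $t_i$ cannot lower the offline peak. By (2) and (15), the offline peak is therefore at most
$$\epsilon+\lambda\max_{i<j}\frac{\Phi_i-\Phi_j}{S_i}\le\epsilon+\lambda u_j\le u_j .$$
In slots $t_{j-1},\dots,t_j-\Lambda$, an online algorithm cannot distinguish this sequence from the full one. Its draws in these slots are thus at most $\psi_j$.

At most $(n+1)\Lambda$ slots lie outside these ranges, and the draw in each of them is at most $\psi_n$. Since all batches must be served,
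$$\lambda T'\Phi_0\le\sum_{j=1}^n(\pi_jT'+1)\psi_j+(n+1)\Lambda\psi_n .$$
Letting $T\to\infty$ gives $\Phi_0\le\sum_j\pi_j\psi_j$, i.e.,
$$\min_\sigma\sum_j\pi_j\big(c_\sigma(j)-\psi_j\big)\le0 .$$
By continuity, this holds for every distribution $\pi$. The minimax theorem for finite games now provides a random bid set with $\mathbb E[c_\sigma(j)]\le\psi_j$ for all $j$. ■

### D. Proof of Theorem 8

*Proof:* Suppose that a peak-aware algorithm has a CR of at most $r$. We use only walk-ins with deadline $T$. We index slot $t$ by $x=T-t+1$, and write $g_x(B)$ accordingly.

Choose an integer $x_0\ge2$ such that $r'=rx_0/(x_0-1)<4$, and let $\delta=1-r'/4$. Define $a_T=0$ and $a_{x-1}=a_x+\delta/(x-1)$. We prove the following claim by downward induction on $x\ge x_0$: for every $\rho>0$, there is a sequence with at most $\rho$ demand per slot whose backlog at each index $y\in[x,T]$ is exactly $\rho a_yy$. The claim is trivial for $x=T$.

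Assume the claim for $x$, and let $y\ge x$. Stop the sequence at index $y$, and add a job of size $\rho(y-1)$ there. The offline peak is still at most $\rho$, so $g_y(\rho(a_yy+y-1))\le r\rho$. Since $\rho$ is arbitrary,
$$g_y(B)\le\frac{rB}{a_yy+y-1}\le\frac{r'B}{(a_y+1)y}\quad\text{for all }B>0 .$$
The empty sequence shows that $g_y(0)=0$.

On the sequence of the claim, we therefore have $g_y\le\rho r'a_y/(a_y+1)$, and this bound increases as time advances. By (10), the energy $E$ served at index $x$ satisfies
$$\rho a_x\le E\le\frac{\rho r'a_x}{a_x+1}\le\frac{\rho r'}4(a_x+1)\le\rho(a_x+1-\delta).$$
To reach the backlog $\rho a_{x-1}(x-1)$ in the next slot, we need an arrival of size $\rho(\delta-a_x)+E$. This size lies in $[\rho\delta,\rho]$, which completes the induction.

At index $x_0$, the algorithm draws at least $\rho a_{x_0}$, while the offline peak is at most $\rho$. Hence, $\delta\sum_{y=x_0}^{T-1}1/y=a_{x_0}\le r$. This is false for large $T$. ■

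### E. Proof of Lemma 10

*Proof:* Fix $d\ge t$, and let $x=d-t+1$.

For part 1, let $s-1$ be the last index in $\{0,\dots,t-1\}$ with $Y_{s-1}(d)=0$. By (2) and (3),
$$B_t(d)+R(t+1,d)\le D(s,d)-(t-s)\,\mathrm{OPT}(J)\le x\,\mathrm{OPT}(J).$$

For parts 2 and 3, note that (1) and (3) imply
$$B_t(d)+R(t+1,d)/p\le Y_{t-1}(d)+R(t,d)/p. \tag{16}$$
We also have $R(t,d)\le f_{t-1}x$.

Under the assumptions of part 2, $Y_{t-1}(d)+R(t,d)\le bx$. Indeed, if the leftover is zero, this follows from $f_{t-1}\le b$. Otherwise, the left side is at most $U_{t-1}(x+1)-E_{t-1}\le bx$. Hence, the right side of (16) is at most $(b+Cf_{t-1})x$. In addition, $f_t/p\le(1+C)f_{t-1}\le b+Cf_{t-1}$. This proves part 2.

For part 3, the right side of (16) is at most $f_{t-1}x/p$ if the leftover is zero. Otherwise, it is at most $M_{t-1}(x+1)-E_{t-1}$. Both bounds are at most $M_{t-1}x$. Since $f_t/p\le f_{t-1}/p\le M_{t-1}$, part 3 follows. ■

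## VII. Conclusion

We have quantified what an aggregator loses by acting only on its remaining workload and its pending reservations. Under weak reservations and for long billing periods, myopic algorithms achieve exactly the guarantees of deterministic bidding, while algorithms with memory achieve exactly those of randomized bidding. The unbounded CR found in [1] thus has two causes. The first is the choice of rule, and rounding the myopic rate reduces the CR to 4. The second is the loss of history, which accounts for the remaining gap between 4 and $e$. With day-ahead reservations, a two-mode myopic algorithm is asymptotically within $(1-p)^3/p$ of the best myopic CR. The exact myopic CR remains open when a fixed fraction of the demand is reserved a fixed fraction of the billing period ahead.
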